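\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Exact Convergence Exponent of the Perceptron with Dynamic Margin under Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The perceptron with dynamic margin (PDM) attains a fraction $1-\epsilon$ of the maximum margin. For fixed $\epsilon<1/2$ its known bound on the number of updates is of order $\Gamma^{1/\epsilon}$, where $\Gamma$ is the ratio of the radius of the data to their margin. We determine how far this bound can be improved when the patterns are drawn at random. On $m\le\Gamma^{4}$ patterns the worst-case expected number of updates is $\Gamma^2m^{\omega+o(1)}$ with $\omega=1-2\sqrt{\epsilon(1-\epsilon)}$. We also find the exact exponent for every larger polynomial $m$ and for i.i.d.\ streams of every polynomial length. The upper bounds hold in any dimension. The lower bounds come from an example in four dimensions, persist if the data are permuted in every epoch, and count actual classification mistakes. In particular, over a wide range of $n$ the worst-case error rate of PDM on $n$ random examples is essentially $(\Gamma^2/n)^{1/(1+\omega)}$, whereas that of the plain perceptron is at most $\Gamma^2/n$.
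\end{abstract}

\section{Introduction}
Large margins are sought because they come with guarantees on generalization \cite{Vap}. Support vector machines obtain them by quadratic programming. Perceptron-like algorithms approximate them while looking at one example at a time. If the data have radius $R$ and margin $\gamma_{\rm d}$, the plain perceptron makes at most $\Gamma^2$ mistakes, where $\Gamma=R/\gamma_{\rm d}$ \cite{Nov}. The large margin algorithms ROMMA \cite{LL} and ALMA \cite{Gen} retain bounds of this order at fixed accuracy. Later work has considered weight shrinking \cite{PT3} and translation-invariant guarantees \cite{HKNS}.

Other algorithms leave the perceptron update intact and change only the condition that triggers it \cite{PT1,PT2,MNPY}. One of them is the perceptron with dynamic margin (PDM) of Panagiotakopoulos and Tsampouka \cite{PT2}. After $t$ updates the weight vector $\vec a_t$ certifies that $\gamma_{\rm d}\le\|\vec a_t\|/t$, and PDM updates on any pattern whose margin is at most $1-\epsilon$ times this estimate. For fixed $\epsilon<1/2$, Theorem 2 of \cite{PT2} bounds the number of updates by $O(\Gamma^{1/\epsilon})$, whatever the order of presentation. The experiments there use $\epsilon=0.01$ and permuted data, and they converge far sooner than $\Gamma^{100}$ suggests. We know of no published improvement of this bound and of no published lower bound specific to PDM.

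Here we ask what random presentation is worth. For independent sampling we prove upper and lower bounds with the same exponents. Unless the number $m$ of patterns is very large, the worst case is essentially $\Gamma^2m^{\omega}$ updates, where
\[
\omega\equiv1-2\sqrt{\epsilon(1-\epsilon)}=\left(\sqrt{1-\epsilon}-\sqrt{\epsilon}\right)^2\enspace.
\]
As $m$ grows through higher powers of $\Gamma$ the exponent of $\Gamma$ tends to $1/\epsilon$. The exponent of \cite{PT2} is therefore the best one that does not involve $m$, even for random presentation. Moreover, the lower bounds count misclassified patterns. Thus the dynamic margin can make prediction worse than that of the plain perceptron by a power of the sample size.

The closest probabilistic work concerns sequential selection. On positive scalars PDM accepts a number if it is at most $1-\epsilon$ times the mean of the numbers already accepted. This mirrors the better-than-average rules of Preater \cite{Pre}, of Krieger, Pollak and Samuel-Cahn \cite{KPS1,KPS2} and of Broder et al.\ \cite{Bro}, which were analyzed for particular families of scalar distributions. The power law in our example is a discrete relative of the Beta and Pareto cases of \cite{KPS1}. Our upper bound must hold for every distribution in every dimension and needs a different argument. It borrows from Shamir and Zhang \cite{SZ} the device of comparing the iterates with an earlier iterate.

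Section 2 fixes the notation and explains informally where $\omega$ comes from. The proofs are in Sect.~3. Section 4 discusses the size and scope of the bounds, and Sect.~5 concludes.

\section{Motivation of the Construction}
As in \cite{PT2}, patterns are multiplied by their labels and any bias is absorbed in an additional coordinate. The data are thus vectors $\vec y$ with $\|\vec y\|\le R$, and some unit vector has inner product at least $\gamma_{\rm d}>0$ with all of them. Throughout, $0<\epsilon<1/2$ is fixed and $c\equiv1-\epsilon$.

PDM starts from $\vec a_0=\vec 0$ and updates on the first pattern. After $t\ge1$ updates a presented pattern $\vec y$ triggers the update $\vec a_{t+1}=\vec a_t+\vec y$ if and only if
\begin{equation}\label{dyn}
\vec a_t\cdot\vec y\le c\,\theta_t\;,\qquad\theta_t\equiv\|\vec a_t\|^2/t\enspace.
\end{equation}
A presentation with $\vec a_t\cdot\vec y\le0$ is a \emph{mistake}. Every mistake triggers an update. We write $T_n$ for the number of updates in the first $n$ presentations and $T$ for their total number.

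Under \emph{independent sampling} the presentations are i.i.d. For a training set of $m$ patterns, repetitions allowed, their distribution is uniform. Under \emph{reshuffling} the training set is presented in epochs, each in an independent uniformly random order.

The remainder of this section is heuristic and is not used in the proofs. Consider scalar patterns with $\Pr(y\le x)=x^\alpha$ on $[0,1]$. A pattern satisfying (\ref{dyn}) has mean $\sigma a_t/t$, where
\begin{equation}\label{kappa}
\sigma\equiv\frac{c\,\alpha}{\alpha+1}\;,\qquad\kappa\equiv\frac1{1-\sigma}=\frac{1+\alpha}{1+\epsilon\alpha}\enspace.
\end{equation}
Hence $a_t$ grows like $t^\sigma$ and the estimate $a_t/t$ decays like $t^{-1/\kappa}$. If we keep only $N$ equally spaced quantiles, the margin is $N^{-1/\alpha}$. To bring the estimate from 1 down to the margin, PDM must then \emph{multiply} its number of updates by $N^{\kappa/\alpha}$.

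The number being multiplied can be made large beforehand. Two almost opposite patterns of length about $L$ cause about $L^2$ updates while the estimate stays of order 1 or more. Altogether
\[
\Gamma\approx LN^{1/\alpha}\;,\qquad T\approx L^2N^{\kappa/\alpha}\approx\Gamma^2N^{(\kappa-2)/\alpha}\enspace.
\]
The maximum of $(\kappa-2)/\alpha$ is $\omega$, and it is reached at
\[
\alpha_*\equiv\left(\sqrt{\epsilon(1-\epsilon)}-\epsilon\right)^{-1}>4\enspace.
\]

In this example the expected hinge loss $h_t$, measured relative to the threshold of (\ref{dyn}), is proportional to $(a_t/t)^\alpha$. Products of the form $h_t\,t^A(a_t/t)^B$ are therefore constant for suitable $A$ and $B$. The upper bound will follow by showing that, with $A$ slightly reduced, no distribution in any dimension can make such a product grow persistently.

\section{Theoretical Analysis}
We need two auxiliary facts. The first is a standard martingale form of the Chernoff bound.

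\begin{lemma}\label{conc}
Let $U_k,V_k\in[0,M]$ be adapted to a filtration $(\mathcal F_k)$ and satisfy $\E[U_k-V_k\mid\mathcal F_{k-1}]\le0$. Let $0<\delta\le1$ and $z>0$. With probability at least $1-e^{-\delta z/(5M)}$,
\[
\sum_{k\le j}U_k\le(1+\delta)\sum_{k\le j}V_k+z\qquad\mbox{for all }j\enspace.
\]
\end{lemma}
\begin{proof}
Put $\lambda=\delta/(5M)$ and $Z_k=\lambda(U_k-(1+\delta)V_k)$. Then $|Z_k|\le1$ and $Z_k^2\le\lambda^2M(U_k+4V_k)$. Conditionally on $\mathcal F_{k-1}$,
\[
\E e^{Z_k}\le1+\E(Z_k+Z_k^2)\le1+\lambda(5\lambda M-\delta)\E V_k=1\enspace.
\]
Apply the maximal inequality to the supermartingale $\exp\sum_{k\le j}Z_k$. \qed
\end{proof}

The second concerns monotone plane curves and is the source of the exponent.

\begin{lemma}\label{curve}
Let $B>1$ and $D<2c+2\sqrt{c\epsilon(B-1)}$. There is $\eta>0$ with the following property. If $u(r)$ and $x(r)$ are nondecreasing on $[0,1/2]$, vanish at $0$ and satisfy $u+x=r$, then at some $r$
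\begin{equation}\label{cur}
c(e^u-1)-(e^{cu-x}-1)>\int_0^re^{Du-Bx}\,dx+\eta\enspace.
\end{equation}
The integral is taken along the curve, from parameter $0$ to parameter $r$.
\end{lemma}
\begin{proof}
Increasing $D$ strengthens the claim, so we may assume $D>0$. By Taylor expansion, the l.h.s.\ of (\ref{cur}) minus the integral equals
\[
\frac12\left(c\epsilon u^2+(B-1)x^2-(D-2c)ux\right)-D\left(\int_0^ru\,dx-\frac{ux}2\right)+O(r^3)\enspace,
\]
uniformly over all curves. By the assumption on $D$ the first term is positive for $u,x\ge0$ not both zero. By homogeneity it is at least $\zeta r^2$ for some $\zeta>0$.

Let $I(r)=\int_0^rx(r')\,dr'$. Substituting $u=r-x$ and integrating by parts gives
\[
\int_0^ru\,dx-\frac{ux}2=\frac{rx}2-I=\frac{r^3}2\,\frac d{dr}\frac I{r^2}\enspace.
\]
Choose $r_2\in(0,1/2]$ so that the remainder $O(r^3)$ is at most $\zeta r^2/4$ in absolute value for $r\le r_2$. Set $r_1=r_2e^{-D/\zeta}$ and $\eta=\zeta r_1^2/4$. If (\ref{cur}) failed throughout $[r_1,r_2]$, the derivative of $I/r^2$ would be at least $\zeta/(Dr)$ there. Then $I/r^2$ would increase by at least 1, which contradicts $0\le I/r^2\le1/2$. \qed
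\end{proof}

We turn to PDM under independent sampling. Fix $A$ and $B$ with
\begin{equation}\label{adm}
1\le A\le B/2\;,\qquad\sqrt A<\sqrt c+\sqrt{\epsilon(B-1)}\enspace.
\end{equation}
The second condition says exactly that $D\equiv1+A-\epsilon B$ satisfies the hypothesis of Lemma \ref{curve}. Up to the end of the proof of Theorem \ref{upper}, constants depend only on $\epsilon,A,B$, and $C$ may change from line to line.

PDM is invariant under scaling, so we take $R=1$. Let $\vec y_t=\vec a_{t+1}-\vec a_t$, let $\vec y$ be a fresh sample, and define
\[
s_t=\|\vec a_t\|,\quad\vec b_t=\frac{\vec a_t}{c\,\theta_t},\quad\ell_t=1-\vec b_t\cdot\vec y_t,\quad h_t=\E_{\vec y}(1-\vec b_t\cdot\vec y)_+\enspace.
\]
Condition (\ref{dyn}) reads $\vec b_t\cdot\vec y\le1$. We have $\gamma_{\rm d}t\le s_t\le t$ and $\theta_t\le s_t$. Also $\ell_t\ge0$, and $1-\vec b_t\cdot\vec y\le4t/s_t$ for every pattern. The update rule gives
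\begin{equation}\label{step}
s_{t+1}^2=s_t^2+2c\,\theta_t(1-\ell_t)+\|\vec y_t\|^2\enspace.
\end{equation}
Hence $s_{t+1}^2\le(1+1/t)^{2c}s_t^2+1$. Dividing by $(t+1)^{2c}$ and summing, as in \cite{PT2}, we obtain for $1\le i\le j\le T$
\begin{equation}\label{growth}
s_j^2\le\left(\frac ji\right)^{2c}\left(s_i^2+\frac i{1-2\epsilon}\right)\enspace.
\end{equation}
The Cauchy--Schwarz inequality shows that an earlier iterate incurs loss on later updates:
\begin{equation}\label{comp}
\sum_{t=i}^{j-1}(1-\vec b_i\cdot\vec y_t)=j-i-\vec b_i\cdot(\vec a_j-\vec a_i)\ge j-i-\frac ic\left(\frac{s_j}{s_i}-1\right)\enspace.
\end{equation}
Finally, let $F_t=\Pr_{\vec y}(\vec b_t\cdot\vec y\le1)$. Almost surely the run ends at $t$ if and only if $F_t=0$. If $F_t>0$ then, given the history up to update $t$, the pattern $\vec y_t$ is a sample conditioned on (\ref{dyn}). Writing $\E_t$ for expectation given that history, we get for $i\le t$
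\begin{equation}\label{cond}
\E_t\,\ell_t=h_t/F_t\;,\qquad\E_t(1-\vec b_i\cdot\vec y_t)_+\le h_i/F_t\enspace.
\end{equation}
Our potential is
\[
\Pi_t\equiv h_t\,t^A(s_t/t)^B\enspace.
\]

\begin{lemma}\label{key}
There are constants $C$, $\theta^*$ and an integer $K\ge2$ such that for each $i\ge1$ the following hold outside an event of probability at most $3e^{-\sqrt i/C}$.
\begin{itemize}
\item[(a)] If $T>2i$, then $\Pi_j\le C(1+\theta_i)^A$ for some $j\in(i,2i]$.
\item[(b)] If $T>2i$ and $\theta_i\ge\theta^*$, then $\Pi_j\le\Pi_i$ for some $j\in(i,2i]$.
\item[(c)] If $T\ge Ki$ and $\theta_i\ge1$, then $h_i\ge i/(4n)$ for every $n$ with $T_n\ge Ki$. For a training set of $m$ patterns, also $h_i\ge1/(Km)$.
\end{itemize}
\end{lemma}
\begin{proof}
We condition on the history up to update $i$. In each use of Lemma \ref{conc} the variables are zero at the steps for which we do not define them.

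(a) Let $\Theta=1+\theta_i$. By (\ref{growth}), $\theta_t\le C_1\Theta$ for $i\le t\le2i$. Put $V_t=\theta_t\ell_t$ for $i<t\le2i$ with $t<T$. Summing (\ref{step}) and using $2c>1$ gives $\sum V_t\le C_2\Theta i$.

At those of these steps where $\theta_th_t>4C_2\Theta$ put $U_t=4C_2\Theta$. Then $U_t\le\E_tV_t$ by (\ref{cond}), and both variables are at most $4s_t\le C\sqrt{\Theta i}$. Lemma \ref{conc} with $\delta=1$ and $z=C_2\Theta i$ gives $\sum U_t\le3C_2\Theta i$, except with probability $e^{-\sqrt i/C}$. If $T>2i$, some $j\in(i,2i]$ must then have $\theta_jh_j\le4C_2\Theta$. Since $B\ge2A$ and $A\ge1$, we obtain $\Pi_j\le h_j\theta_j^A\le C\Theta^A$.

(b) Let $\theta_i\ge\theta^*$, with $\theta^*$ large. Define
\[
u_t=\ln\frac ti\;,\qquad x_t=\sum_{k=i}^{t-1}\frac{c\,\ell_k}k\enspace.
\]
Let $J$ be the first $t\ge i$ with $u_t+x_t\ge1/2$ or $t=T$. Then $J\le2i$. We claim that for $i\le t\le J$
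\begin{equation}\label{log}
\ln(s_t/s_i)=cu_t-x_t+O(1/\theta_i)\enspace.
\end{equation}
Indeed, $c(1-\ell_t)/t=\vec a_t\cdot\vec y_t/s_t^2$ is at most $1/s_t$ in absolute value. As long as $|\ln(s_t/s_i)|\le1$, relation (\ref{step}) therefore gives
\[
\ln(s_{t+1}/s_t)=c(1-\ell_t)/t+O(s_i^{-2})\enspace.
\]
Also $1/t=u_{t+1}-u_t+O(s_i^{-2})$. Over at most $i$ steps the errors add up to $O(i/s_i^2)=O(1/\theta_i)$. For $t<J$ we have $|cu_t-x_t|<1/2$, so the condition $|\ln(s_t/s_i)|\le1$ persists by induction. This proves (\ref{log}). It also shows that the increments of $u_t$ and $x_t$ up to $J$ are $O(1/s_i)$, hence $O(1/\theta_i)$.

Set
\[
W_t=(t/i)^{A-B}(s_t/s_i)^B=\exp\big((D-1)u_t-Bx_t+O(1/\theta_i)\big)\enspace,
\]
so that $\Pi_t\ge\Pi_i$ is equivalent to $W_th_t\ge h_i$. At the steps $i\le t<J$ with $\Pi_t\ge\Pi_i$ put
\[
U_t=(1-\vec b_i\cdot\vec y_t)_+\;,\qquad V_t=W_t\ell_t\enspace.
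\]
Whether $t$ is such a step is known before $\vec y_t$ is drawn, and (\ref{cond}) gives $\E_tU_t\le\E_tV_t$. Both variables are at most $Ci/s_i\le C\sqrt i$. We apply Lemma \ref{conc} with a small constant $\delta$ and $z=\delta i$. The exceptional probability is at most $e^{-\delta^2\sqrt i/C}$.

Outside the exceptional event suppose that $T>2i$ and that $\Pi_t>\Pi_i$ throughout $(i,2i]$. Then $u_J+x_J\ge1/2$, and every $t\in[i,J)$ is one of the above steps. Combining Lemma \ref{conc} with (\ref{comp}) and multiplying by $c/i$, we get for all $i\le j\le J$
\[
c\left(\frac ji-1\right)-\left(\frac{s_j}{s_i}-1\right)\le(1+\delta)\sum_{t=i}^{j-1}\frac tiW_t\,(x_{t+1}-x_t)+\delta\enspace.
\]
Join the points $(u_t,x_t)$ by segments and parametrize this curve by $r=u+x$. Up to errors $O(1/\theta_i)$, the l.h.s.\ above is the l.h.s.\ of (\ref{cur}) at the vertex $(u_j,x_j)$, and the sum is the integral in (\ref{cur}). Both change by $O(1/\theta_i)$ along a segment. So at every $r\le1/2$ the l.h.s.\ of (\ref{cur}) exceeds the integral by at most $O(\delta+1/\theta^*)$, with an implied constant independent of $\delta$ and $\theta^*$. For small $\delta$ and large $\theta^*$ this contradicts Lemma \ref{curve}.

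(c) If $\theta_i\ge1$, then (\ref{growth}) gives $s_{Ki}/s_i\le CK^c$ with $C$ independent of $K$. Since $c<1$, for large $K$ relation (\ref{comp}) yields
\[
\sum_{t=i}^{Ki-1}(1-\vec b_i\cdot\vec y_t)\ge i\enspace.
\]
One of the terms is at least $1/K$, which proves $h_i\ge1/(Km)$. Next apply Lemma \ref{conc} to all presentations $\vec y$ after update $i$, with $U=(1-\vec b_i\cdot\vec y)_+$, $V=h_i$, $M=4\sqrt i$, $\delta=1$ and $z=i/2$. Except with probability $e^{-\sqrt i/40}$, we get $i\le2nh_i+i/2$ whenever $T_n\ge Ki$. \qed
\end{proof}

The upper bound follows by chaining these statements.

\begin{theorem}\label{upper}
Let $A,B$ satisfy (\ref{adm}). There is $C=C(\epsilon,A,B)$ such that, under independent sampling from any distribution with $R/\gamma_{\rm d}\le\Gamma$,
\[
\E\,T_n\le C\left(n\,\Gamma^B\right)^{1/(A+1)}\qquad\mbox{for all }n\ge1\enspace.
\]
For a training set of $m$ patterns, moreover, $\E\,T\le C\left(m\,\Gamma^B\right)^{1/A}$.
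\end{theorem}
\begin{proof}
Let $i_0$ be the least positive integer such that no exceptional event of Lemma \ref{key} occurs for $i\ge i_0$. Then $\E\,i_0\le1+\sum_i3ie^{-\sqrt i/C}$, which is a constant. With $C$ from part (a), put $\Xi=C(1+\max\{i_0,\theta^*\})^A$, and call an index $j$ \emph{low} if $\Pi_j\le\Xi$.

Suppose that $i\ge i_0$, that $T>2i$, and that $i$ is low or equal to $i_0$. Then $(i,2i]$ contains a low index. This follows from (a) if $\theta_i\le\max\{i_0,\theta^*\}$, which covers $i=i_0$, and from (b) otherwise. Now let $t\ge i_0$ and $T>2t$. Applying this to the largest $i\in[i_0,t]$ that is low or equal to $i_0$, we find a low index in $(t,2t]$.

Let $T'$ stand for $T_n$ or $T$, and take $t=\lfloor T'/(2K)\rfloor$. If $t<i_0$, then $T'\le2Ki_0$. Otherwise there is a low $i\in(t,2t]$, and $Ki\le T'\le2Ki$. There are two cases.

If $\theta_i<1$, then $i<\Gamma^2$ and so $i^A\le\Gamma^B$. When $T'=T_n$ we also have $i\le n$, and hence $i^{A+1}\le n\Gamma^B$.

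If $\theta_i\ge1$, we combine $h_ii^A\le\Xi\Gamma^B$ with (c). This gives $i^{A+1}\le4\Xi n\Gamma^B$ when $T'=T_n$, and $i^A\le K\Xi m\Gamma^B$ when $T'=T$.

In every case $T'$ is at most $Ci_0$ times the power in the statement. Taking expectations completes the proof. \qed
\end{proof}

Next we make the example of Sect.~2 precise. Let $\alpha\ge1$, let $N$ be a multiple of 100, let $L\ge1$, and put $g=N^{-1/\alpha}$. The training set $\mathcal S(\alpha,N,L)\subset\mathbb R^4$ consists of
\[
\begin{array}{ll}
\vec v_0=(-g,\,2g,\,0,\,0)&\mbox{once,}\\
\vec v_i=(g\,i^{1/\alpha},\,0,\,0,\,0),\quad1\le i\le N,\qquad&\mbox{once each,}\\
\vec q_\pm=(1,\,0,\,\pm2L,\,0)&N/100\mbox{ times each,}\\
\vec p=(1,\,0,\,L,\,2L)&100N\mbox{ times.}
\end{array}
\]
It has $m\le102N$ patterns. The direction $(1,1,0,0)$ has margin $g/\sqrt2$, so $R/\gamma_{\rm d}\le4LN^{1/\alpha}$. The role of $\vec p$ is to prevent $\vec q_+$ and $\vec q_-$ from cancelling the third coordinate of the weight vector. The mistakes will be made on $\vec v_0$.

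\begin{theorem}\label{lower}
Let $\alpha\ge1$ and let $\kappa$ be as in (\ref{kappa}). There are $\beta,C_0>0$, depending only on $\epsilon$ and $\alpha$, such that the following holds for $N\ge C_0$, $L\ge C_0\ln N$ and
\[
\tau=\left\lceil\beta L^2N^{\kappa/\alpha}\right\rceil\enspace.
\]
Run PDM on $\mathcal S(\alpha,N,L)$ under independent sampling or under reshuffling. With probability at least $1/2$ it makes at least $2\tau$ mistakes in the first $6m\tau$ presentations, and the $3\tau$-th presentation of $\vec v_0$ is a mistake.
\end{theorem}
\begin{proof}
We choose $\beta$ small and then $C_0$ large. Constants $C$ now depend only on $\epsilon$ and $\alpha$. Put $n_0=\lfloor L^2/10\rfloor<\tau$ and $n_1=6m\tau$. Let $X_t$ be the first coordinate of $\vec a_t$.

\smallskip\noindent\emph{Four likely events.}
In both models, the presentations of patterns from a fixed subset form a sequence of the same kind on that subset. Under reshuffling, a fixed range of consecutive terms splits into independent samples without replacement. By Theorem 4 of Hoeffding \cite{Hoe}, the exponential moments of a sum over such a sample are at most those for sampling with replacement. So Chernoff--Hoeffding bounds apply in both models. Each of the following events has probability at least $0.9$.
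\begin{itemize}
\item[(E1)] The first presentation is $\vec p$, and the first two presentations other than $\vec p$ belong to $\{\vec v_1,\dots,\vec v_N\}$. The failure probability is at most $0.011+2\cdot0.03$.
\item[(E2)] Among the first $\lfloor n_0/G\rfloor$ disjoint groups of $G$ consecutive presentations, at least half contain both $\vec q_+$ and $\vec q_-$. Here $G$ is a fixed integer with $2e^{-G/10200}\le1/20$, and the probability bound is Markov's inequality.
\item[(E3)] The pattern $\vec v_0$ occurs at least $3\tau$ times in the first $n_1$ presentations. The count has mean $6\tau$ and variance at most $6\tau$.
\item[(E4)] For $1\le j\le N$ let $\bar v_j$ be the mean first coordinate of $\vec v_0,\dots,\vec v_j$, and consider the subsequence of presentations of these patterns. For all $j$ and $k$, any $k$ consecutive terms among its first $n_1$ have first coordinates with sum at least $k\bar v_j-gj^{1/\alpha}\sqrt{\Lambda k}$, where $\Lambda=2\ln(10Nn_1^2)$. Each of these at most $Nn_1^2$ inequalities fails with probability at most $e^{-\Lambda/2}$.
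\end{itemize}
We assume all four events. The rest of the proof is deterministic.

\smallskip\noindent\emph{The first $n_0$ presentations.}
We show by induction that in this period
\[
\vec a_t=(0,0,\pm L,2L)+\vec e_t\;,\qquad\|\vec e_t\|\le t\enspace,
\]
with $\vec e_t$ supported on the first two coordinates. This holds for $\vec a_1=\vec p$. It implies $5L^2/t\le\theta_t\le5L^2/t+t$, where $t\le L^2/10$.

The pattern $\vec p$ triggers no further update. This is clear for $t=1$, and for $t\ge2$ we have $\vec a_t\cdot\vec p\ge3L^2-t>\theta_t$. For $t\le2$ each of $\vec v_1,\dots,\vec v_N$ satisfies (\ref{dyn}). By (E1), therefore, $t\ge3$ whenever $\vec q_\pm$ is presented. If the third coordinate of $\vec q_\pm$ has the same sign as that of $\vec a_t$, the inner product is at least $2L^2-t>\theta_t$ and nothing happens. Otherwise the inner product is negative, and the update reverses the third coordinate of $\vec a_t$. The first two coordinates of any pattern form a vector of length at most 1, so the induction goes through.

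It follows that each group containing both $\vec q_+$ and $\vec q_-$ produces an update with one of them. Let $t_0$ be the number of updates in this period and put $\xi=1/(4G)$. No update lowers $X$ by more than $g$, so for large $C_0$
\[
n_0\ge t_0\ge X_{t_0}\ge\tfrac12\lfloor n_0/G\rfloor-gn_0\ge\xi n_0\ge\xi t_0\enspace.
\]
In particular, $t_0$ is of order $L^2$.

\smallskip\noindent\emph{The slow decay of the estimate.}
Let $f(t)=\xi t_0(t/t_0)^\sigma$. For $t_0\le t\le\tau$ and small $\beta$,
\begin{equation}\label{ratio}
\frac{gt}{f(t)}=\frac g\xi\left(\frac t{t_0}\right)^{1/\kappa}\le C\left(\frac{\beta t}\tau\right)^{1/\kappa}\le\frac1{32}\enspace.
\end{equation}
Divide the later updates into blocks by setting $\Delta_r=\lceil t_r^{2/3}\rceil$ and $t_{r+1}=t_r+\Delta_r$, as long as $t_r\le\tau$. Define
\[
\delta_r=\frac{2\Delta_r}{t_r}+\sqrt{\frac\Lambda{\Delta_r}}+\frac{4gt_r}{f(t_r)}\;,\qquad\lambda_r=1-\sum_{k<r}\frac{\delta_k\Delta_k}{t_k}\enspace.
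\]
Comparing the sum with an integral and using (\ref{ratio}), we find
\[
1-\lambda_r\le C\sqrt\Lambda\,t_0^{-1/3}+C\beta^{1/\kappa}\enspace.
\]
Since $\Lambda\le C\ln(NL)$, our choice of $\beta$ and $C_0$ ensures $\lambda_r\ge1/2$ for all $r$. We claim that
\begin{equation}\label{bar}
X_{t_r}\ge\lambda_rf(t_r)\enspace.
\end{equation}
This is true for $r=0$. Assume it up to some $r$ with $t_r\le\tau$. Write $t=t_r$, $\Delta=\Delta_r\le t/4$ and $w=\lambda_rf(t)/t$. By (\ref{ratio}), $16g\le w\le1$. For $t\le t'\le t+\Delta$ we have
\begin{equation}\label{within}
\frac{X_{t'}}{t'}\ge\frac{wt-g\Delta}{t+\Delta}\ge w\left(1-\frac{2\Delta}t\right)\ge8g\enspace.
\end{equation}
If $\nu$ denotes the number of updates made so far with $\vec v_0$, then at all times
\begin{equation}\label{vzero}
\vec a\cdot\vec v_0=-g(X-4g\nu)\enspace.
\end{equation}
Thus every presentation of $\vec v_0$ during this block or an earlier one is a mistake. By (E3) there are more than $2\tau\ge t+\Delta$ presentations of $\vec v_0$ after the $n_0$-th presentation and up to the $n_1$-th. Hence the block is completed within the first $n_1$ presentations.

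Put $x=cw(1-2\Delta/t)\in[4g,1]$ and $j=\lfloor(x/g)^\alpha\rfloor\in[4,N]$. Because $\theta_{t'}>X_{t'}^2/t'$, relation (\ref{within}) shows that $\vec v_1,\dots,\vec v_j$ satisfy (\ref{dyn}) throughout the block. The updates of the block made with $\vec v_0,\dots,\vec v_j$ are therefore consecutive terms of the subsequence in (E4). Every other update raises $X$ by at least $x$.

From $\sum_{i=1}^{j+1}i^{1/\alpha}\ge\frac\alpha{\alpha+1}(j+1)^{1+1/\alpha}$ and $j+1\ge(x/g)^\alpha\ge x/g$ we get
\[
\bar v_j\ge g(j+1)^{1/\alpha}\left(\frac\alpha{\alpha+1}-\frac2{j+1}\right)\ge\frac{\alpha x}{\alpha+1}-2g\enspace.
\]
Consequently
\[
X_{t+\Delta}-X_t\ge\Delta\left(\frac{\alpha x}{\alpha+1}-2g\right)-x\sqrt{\Lambda\Delta}\ge\Delta w(\sigma-\delta_r)\enspace.
\]
By concavity $f(t+\Delta)\le f(t)(1+\sigma\Delta/t)$, and so
\[
X_{t+\Delta}\ge\lambda_rf(t)\left(1+(\sigma-\delta_r)\frac\Delta t\right)\ge\lambda_r\left(1-\frac{\delta_r\Delta}t\right)f(t+\Delta)\ge\lambda_{r+1}f(t+\Delta)\enspace.
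\]
This proves (\ref{bar}).

\smallskip\noindent\emph{Counting the mistakes.}
At the end of the last block $X\ge f(\tau)/2\ge16g\tau$. The quantity $X+g\nu$ never decreases, so from then on $X-4g\nu\ge g(16\tau-5\nu)$. By (\ref{vzero}), $\vec v_0$ stays misclassified while $\nu\le3\tau$. Each of the first $3\tau$ presentations of $\vec v_0$ is thus a mistake, unless it lies among the first $n_0<\tau$ presentations of the run. Together with (E3) this proves the theorem. \qed
\end{proof}

\begin{remark}
The example has no bias coordinate. The proof concerns a bounded number of presentations, and every comparison with a threshold in it is strict. It therefore remains valid when a sufficiently small bias coordinate is appended.
\end{remark}

It remains to check that the two theorems match. This gives our main result.

\begin{theorem}\label{main}
Fix $\mu>0$ and define
\[
\phi(\mu)=\begin{cases}2+\omega\mu&\mbox{if }\mu\le\alpha_*\;,\\[3pt]\dfrac{1+\mu}{1+\epsilon\mu}&\mbox{if }\mu\ge\alpha_*\;.\end{cases}
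\]
Consider PDM under independent sampling on data with $R/\gamma_{\rm d}\le\Gamma$. As $\Gamma\to\infty$, the worst-case expected number of updates and the worst-case expected number of mistakes are both $\Gamma^{\phi(\mu)+o(1)}$ in each of the following settings:
\begin{itemize}
\item[(i)] a complete run on a training set of at most $\Gamma^\mu$ patterns;
\item[(ii)] the first $\lceil\Gamma^{\mu+\phi(\mu)}\rceil$ presentations from an arbitrary distribution.
\end{itemize}
The lower bound in (i) also holds under reshuffling, where it applies to the number of epochs before convergence as well.
\end{theorem}
\begin{proof}
Let $\alpha=\max\{\mu,\alpha_*\}$ and put
\[
A_\alpha=\frac{(1+\epsilon\alpha)^2}c>1\;,\qquad B=1+\frac{\epsilon(1+\alpha)^2}c=A_\alpha+\epsilon\alpha^2\enspace.
\]
Direct calculation gives $\sqrt{A_\alpha}=\sqrt c+\sqrt{\epsilon(B-1)}$ and $(\alpha+B)/A_\alpha=\kappa$. The inequality $B\ge2A_\alpha$ is equivalent to $\alpha\sqrt{c\epsilon}\ge1+\epsilon\alpha$, that is, to $\alpha\ge\alpha_*$. So it holds, and $\kappa>2$. At $\alpha=\alpha_*$ it is an equality, and $A_\alpha=\epsilon\alpha_*^2=1/\omega$. In both ranges of $\mu$ it follows that
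\begin{equation}\label{match}
\frac{\mu+B}{A_\alpha}=2+\frac{\kappa-2}\alpha\,\mu=\phi(\mu)\;,\qquad\frac{\mu+\phi(\mu)+B}{A_\alpha+1}=\phi(\mu)\enspace.
\end{equation}
Every $A\in[1,A_\alpha)$ satisfies (\ref{adm}). Letting $A$ approach $A_\alpha$ in Theorem \ref{upper} gives the upper bounds.

For the lower bounds fix $0<\mu'<\mu$. Take $N=100\lceil\Gamma^{\mu'}\rceil$ and $L=\Gamma N^{-1/\alpha}/4$. Since $\mu'<\alpha$, Theorem \ref{lower} applies for large $\Gamma$, and $\tau$ is of order $\Gamma^{2+\mu'(\kappa-2)/\alpha}$. Moreover, $m\le\Gamma^\mu$ and $6m\tau\le\Gamma^{\mu+\phi(\mu)}$. Now let $\mu'$ approach $\mu$ and use (\ref{match}). Under reshuffling the $3\tau$-th presentation of $\vec v_0$ takes place in epoch $3\tau$, which gives the last claim. \qed
\end{proof}

\begin{remark}
In the first range there is no loss in the power of $\Gamma$. For any $\omega'\in(\omega,1]$, Theorem \ref{upper} with $A=1/\omega'$ and $B=2A$ gives
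\[
\E\,T\le C\,\Gamma^2m^{\omega'}\;,\qquad\E\,T_n\le C\,\Gamma^2\left(n/\Gamma^2\right)^{\omega'/(1+\omega')}
\]
for all $m$, $n$ and $\Gamma$. To verify (\ref{adm}), note that $\sqrt{c\omega'}+\sqrt{\epsilon(2-\omega')}$ is concave in $\omega'$, equals 1 at $\omega'=\omega$ and exceeds 1 at $\omega'=1$. Conversely, Theorem \ref{lower} with $\alpha=\alpha_*$ and $L=\Gamma N^{-1/\alpha_*}/4$ gives at least $\Gamma^2m^\omega/C$ expected mistakes on at most $m$ patterns, whenever $\Gamma\ge2$ and $C\le m\le(\Gamma/\ln\Gamma)^{\alpha_*}/C$.
\end{remark}

\section{Evaluation of the Bounds}
Table \ref{tab} compares the exponent of \cite{PT2} with that of Theorem \ref{main} for training sets of $\Gamma^2$ patterns. The last column concerns streams. For $\Gamma^2<n\le\Gamma^{2+(1+\omega)\alpha_*}$, part (ii) of the theorem says that the worst-case expected fraction of mistakes is $(\Gamma^2/n)^{1/(1+\omega)}$, up to a factor $\Gamma^{o(1)}$. As $\epsilon$ decreases from $1/2$ to 0, this exponent falls from the value 1 of the plain perceptron to $1/2$.

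\begin{table}[h]
\centering
\caption{Exponents for some values of the accuracy parameter.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\epsilon$&$\omega$&$\alpha_*$&\ bound of \cite{PT2}: $1/\epsilon$\ &\ exact: $\phi(2)$\ &\ $1/(1+\omega)$\ \\
\hline
0.2&0.2&5&5&2.4&0.833\\
0.1&0.4&5&10&2.8&0.714\\
\ 0.01\ &\ 0.801\ &\ 11.17\ &100&3.602&0.555\\
\hline
\end{tabular}
\end{table}

These results have three limitations. The accuracy $\epsilon$ is fixed, and we have not tracked how the constants depend on it. Under reshuffling we have proved only the lower bound, because (\ref{cond}) requires independence. Finally, we have analyzed PDM as defined by (\ref{dyn}). The active sets, multiple updates and successive runs of \cite{PT2} adapt the presentation to the state of the algorithm and are not covered.

\section{Conclusions}
We have found the exact worst-case exponent of PDM under independent sampling, for updates and for mistakes, on training sets and on streams. For training sets of moderate size, random sampling improves the bound $\Gamma^{1/\epsilon}$ to essentially $\Gamma^2m^{1-2\sqrt{\epsilon(1-\epsilon)}}$, and a four-dimensional example shows that it cannot do more. Since $\phi(\mu)\to1/\epsilon$ as $\mu\to\infty$, no bound in terms of $\Gamma$ and $\epsilon$ alone can have an exponent below $1/\epsilon$, whether the patterns are sampled or reshuffled.

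\end{document}
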